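# Training on Neighboring Relevance Classes: Sharp Guarantees for Pairwise Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DirectRanker can be trained on neighboring relevance classes only, on the grounds that its output is transitive. For overlapping classes this argument is insufficient, as nontransitive dice show. We prove that the schedule is nevertheless sound, because of the squared cost used with it. If no pair of neighboring classes costs more than it does under a constant ranker, then the mean error over *all* pairs of classes is at most the mean cost over *neighboring* pairs. This holds for all data distributions, any number of classes, and a family of activations that includes tanh. The squared cost is a borderline case: with any smaller exponent, a ranker can beat the constant one on every neighboring pair and reverse all distant pairs. We also determine the exact worst-case errors in the limit of many classes.

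## 1 Introduction

Pairwise rankers decide which of two documents is more relevant. The DirectRanker of Köppel et al. [1], a generalization of RankNet [2], does so through an output $\tau(g(x)-g(y))$, where $g$ is a learned score and $\tau$ is an odd activation. From the transitivity of this output, the authors conclude that distant relevance classes need not be compared in training. Their synthetic experiments use neighboring classes only, with the cost $(1-\text{output})^2$ times a label weight.

The conclusion is immediate if neighboring classes are separated perfectly. Otherwise each class has a distribution of scores, and "usually scores higher than" is not a transitive relation between distributions. We therefore ask: *what do the costs on neighboring classes guarantee about the pairs of classes that were never compared?*

Let the classes be $0,\dots,n$. Let $c_k$ be the expected cost between classes $k-1$ and $k$, so that a constant ranker has $c_k=1$. Let $e_{ij}$ be the probability of misranking classes $i<j$, and let $\bar e$ be its mean over all pairs. Our contributions are the following.

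1. For tanh, erf, hard tanh, the identity and many other activations, beating the constant ranker is a relation without cycles (Theorem 1).
2. For these activations, if all $c_k\le1$, then (Theorem 2)
$$e_{ij}\le\frac{c_{i+1}+c_j}{2}\qquad\text{and}\qquad \bar e\le\frac1n\sum_{k=1}^n c_k .$$
Only the first and the last step between two classes enter the bound, and the factor $1/2$ is optimal.
3. The guarantee fails completely if the exponent $2$ is lowered, if the activation saturates below $1$, or if it saturates too slowly (Theorem 3).
4. For activations such as tanh and costs $c_k\le c<1$, the largest possible $\bar e$ tends to $\frac12(1-\sqrt{1-c})+\frac c8$ as $n\to\infty$. At $c=1$ it jumps from $5/8$ to $1$ (Theorem 4).

Section 2 reviews earlier work, and Section 3 proves the guarantee. Section 4 sets up the worst-case problem, Section 5 solves it, and Section 6 discusses consequences and limits.

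## 2 Related Work

Ranking with ordered classes is known as multipartite ranking. Clémençon, Robbiano and Vayatis [3] relate it to bipartite problems under a monotone likelihood ratio condition. Uematsu and Lee [4] describe optimal scores for certain convex costs. For two classes, Agarwal [5] bounds the ranking regret by surrogate regrets. We assume neither a condition on the distributions nor optimality of the score. In this generality the standard tool is the union bound $e_{ij}\le c_{i+1}+\dots+c_j$. For equal costs $c$ it gives $\bar e\le(n+2)c/3$.

The closest work concerns nontransitive random variables, going back to Steinhaus and Trybuła [6], Trybuła [7] and Usiskin [8]. In a cycle of $n$ independent variables, the smallest winning probability is at most $1-1/(4\cos^2\frac{\pi}{n+2})<3/4$, and this is sharp [9, 10]. We borrow two ideas from this literature. One is the familiar proof of the bound $3/4$ by comparing medians. The other is the use of two-point distributions with the recursion $(1-p_l)p_{l+1}=\varepsilon$. Our replacement for the median is a location functional in the sense of Huber [11].

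Bounding errors by costs and then comparing medians would give $e_{ij}\le2(c_{i+1}+c_j)$ when all $c_k<1/4$. We gain a factor of four in both the hypothesis and the conclusion, and both become optimal. Results on winning probabilities cannot give this, because costs $c_k\le1$ allow neighboring errors as large as $1$. The new ingredient is the pointwise inequality in Lemma 2. To our knowledge, neither it nor the resulting theorems have appeared before.

## 3 Neighbor Training Approach

Let $X_k$ be the score of a random document of class $k$. The real random variables $X_0,\dots,X_n$ are independent and otherwise arbitrary. In particular, they may be drawn from a finite dataset. Define
$$c_k=\mathbb E\big(1-\tau(X_k-X_{k-1})\big)^2,\qquad e_{ij}=\mathbb P(X_i\ge X_j),\qquad \bar e=\binom{n+1}{2}^{-1}\sum_{i<j}e_{ij}.$$
Ties count as errors. The label weights in [1] only change how the $c_k$ are combined into a training objective.

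We call $\tau$ *regular* if $\tau(x)=\int_0^x\varphi$, where $\varphi\ge0$ is even, log-concave and not almost everywhere zero. Its *height* is $\tau(\infty)\in(0,\infty]$. The activations tanh, erf and hard tanh are regular of height $1$. The identity is regular of infinite height.

**Lemma 1.** *Let $\tau$ be regular of height $1$. For $x,y\ge0$ and $v\in\mathbb R$,*
$$\tau(x)+\tau(y)-\tau(x)\tau(y)\le\tau(x+y)\le\tau(x)+\tau(y),\tag{1}$$
$$\tau(v-x)\ge-\tau(x)+\frac{\varphi(x)}{\varphi(0)}\,\tau(v).\tag{2}$$

*Proof.* An even log-concave function is nonincreasing on $[0,\infty)$. This gives $\varphi(0)>0$ and the upper bound in (1).

A log-concave function $h$ satisfies $h(p)h(q)\ge h(p')h(q')$ whenever $p+q=p'+q'$ and $p,q$ lie between $p'$ and $q'$. Tail integrals of integrable log-concave functions are log-concave [12]. Hence $h(x)=1-\tau(x)=\int_x^\infty\varphi$ satisfies $h(x)h(y)\ge h(0)h(x+y)$, which is the lower bound in (1).

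By the same property, $\varphi(v-x)\varphi(0)-\varphi(-x)\varphi(v)$ is nonnegative for $v\ge0$ and nonpositive for $v\le0$. Integrating from $0$ to $v$ gives (2). ∎

The next lemma bounds the cost from below by expressions whose expectations factorize.

**Lemma 2.** *Let $\tau$ be regular of height $1$. For $x,y\in\mathbb R$ put $s=\tau(x)$, $t=\tau(y)$ and $z=\tau(x+y)$. With $A(t)=2+t/2-t^2$,*
$$(1+z)^2\ge1+sA(t)+tA(s).\tag{3}$$
*If $x\ge0$, then also*
$$(1+z)^2\ge1+2s-s^2+2t.\tag{4}$$

*Proof.* Put $S=s+t$ and $P=st$. The right-hand sides are $1+2S+P(1-S)$ and $1+2S-s^2$. Since (3) is symmetric in $x$ and $y$, four cases suffice.

(i) *$x,y\ge0$.* By (1), $z\ge S-P\ge t\ge0$, so $(1+z)^2\ge1+2S+(S-P)^2-2P$. Using $S\ge2\sqrt P\ge P$, we find
$$(S-P)^2-2P-P(1-S)=S(S-P)+P^2-3P\ge P(1-\sqrt P)^2\ge0,$$
which gives (3). Also $(S-P)^2-2P+s^2\ge(t-s)^2$, which gives (4).

(ii) *$x\ge0>y$ and $x+y\ge0$.* Here $0\le S\le1$ and $P\le0$, so both right-hand sides are at most $1+2S$. Applying (1) to $x=(x+y)+(-y)$ gives $z\ge S$, and hence $(1+z)^2\ge1+2S$.

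(iii) *$x\ge0$ and $x+y<0$.* Put $v=-z\in[0,1]$. Applying (1) to $-y=x+(-x-y)$ gives $-t\ge s+v-sv\ge s$. Hence $S\le-v+sv\le0$ and $P(1-S)\le P\le-s^2$. Both right-hand sides are therefore at most
$$1-2v+2sv-s^2=(1-v)^2-(v-s)^2\le(1+z)^2.$$

(iv) *$x,y<0$.* Here $z\ge\max(-1,S)$ and $0\le P\le S^2/4$. The right-hand side of (3) is at most $q(S)=1+2S+S^2(1-S)/4$. For $-1\le S\le0$ we have $q(S)\le(1+S)^2\le(1+z)^2$. On $[-2,-1]$ the function $q$ is convex with $q(-2)=0$ and $q(-1)=-1/2$, so it is nonpositive. ∎

If $\tau$ has height greater than $1$, we clip it to $[-1,1]$. This restricts $\varphi$ to a symmetric interval, preserves regularity and does not increase any cost. **For the rest of this section we may therefore work with height $1$; the conclusions about costs and errors hold for every height $\ge1$.**

Call $m$ a *center* of $X$ if $\mathbb E\,\tau(X-m)=0$. Centers exist, since this expectation is continuous and nonincreasing in $m$, with limits $\pm1$.

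**Theorem 1.** *Let $X,Y$ be independent with $c=\mathbb E(1-\tau(Y-X))^2\le1$. For every $m\in\mathbb R$,*
$$\mathbb E\,\tau(X-m)\ge0\quad\Longrightarrow\quad\mathbb E\,\tau(Y-m)\ge\frac{1-c}{3}.\tag{5}$$
*If $c<1$, every center of $Y$ exceeds every center of $X$ by at least $(1-c)/(3\varphi(0))$. In particular, if $X_n$ and $X_0$ have the same distribution, then some $c_k\ge1$.*

*Proof.* Apply (3) with $x=X-m$ and $y=m-Y$. On $[-1,1]$ we have $1/2\le A\le3$. By independence,
$$c\ge1+\alpha\,\mathbb E\,\tau(X-m)-\beta\,\mathbb E\,\tau(Y-m)$$
for some $\alpha,\beta\in[1/2,3]$. This gives (5). The claim about centers follows because $\tau$ is $\varphi(0)$-Lipschitz. Finally, centers cannot increase strictly all the way around a cycle. ∎

Taking $\tau(x)=\tanh(\lambda x)$ with $\lambda\to\infty$ shows that every cycle has a step with $4\,\mathbb P(X_{k-1}>X_k)+\mathbb P(X_{k-1}=X_k)\ge1$. The classical bound $3/4$ is thus a limiting case of Theorem 1.

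**Theorem 2.** *Let $\tau$ be regular of height at least $1$, and let $i<j$. If $c_k\le1$ for $i+2\le k\le j-1$, then*
$$e_{ij}\le\frac{c_{i+1}+c_j}{2}.\tag{6}$$
*If all $c_k\le1$, then $\bar e\le\frac1n\sum_kc_k$. Without any condition on the costs, $e_{ij}\le\max_{i<k\le j}c_k$.*

*Proof.* For $j=i+1$, inequality (6) holds because a misranked pair costs at least $1$. Let $j\ge i+2$, and define
$$\psi(x)=1+2\tau(x)-\tau(x)|\tau(x)|.$$
This function is nonnegative and nondecreasing, and $\psi(x)+\psi(-x)=2$. Every random variable $Z$ with $\mathbb E\,\tau(Z)\ge0$ satisfies
$$\mathbb E\big(1+\tau(x+Z)\big)^2\ge\psi(x)\qquad\text{for all }x\in\mathbb R.\tag{7}$$
For $x\ge0$, this follows from (4). For $x<0$, inequality (2) gives $\mathbb E\,\tau(x+Z)\ge\tau(x)$. By Jensen's inequality the left-hand side is then at least $(1+\tau(x))^2=\psi(x)$.

Translate all scores so that $0$ is a center of $X_{i+1}$. Repeated use of (5) gives $\mathbb E\,\tau(X_{j-1})\ge0$. We can thus apply (7) with $Z=-X_{i+1}$ and with $Z=X_{j-1}$. By independence,
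$$c_{i+1}\ge\mathbb E\,\psi(X_i),\qquad c_j\ge\mathbb E\,\psi(-X_j).$$
The sum $\psi(X_i)+\psi(-X_j)$ is nonnegative, and it is at least $2$ when $X_i\ge X_j$. This proves (6).

When (6) is summed over all pairs, $c_k$ occurs $n-k+1$ times as a first step and $k$ times as a last step. Its total coefficient is $(n+1)/2$, which gives the bound on $\bar e$. The last claim follows from (6) if the maximum is at most $1$, and is trivial otherwise. ∎

## 4 Worst-Case Setup

To see how much of Theorem 2 can be improved, we introduce two worst-case measures and two families of synthetic scores. Both families are realized by a linear ranker on a single feature.

### 4.1 Worst-Case Measures

For a fixed activation, let $F_n(c)$ and $\bar F_n(c)$ be the suprema of $e_{0n}$ and $\bar e$ over all independent $X_0,\dots,X_n$ with $\max_kc_k\le c$.

We also consider general costs $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=1$, for which $c_k=\mathbb E\,\ell(X_k-X_{k-1})$. We call $\ell$ *sound* if it satisfies Theorem 2. We call it *deceptive* if there are $c<1$, an integer $K$ and independent scores $X_0,X_1,\dots$ such that all $c_k\le c$, but $X_j<X_i$ almost surely whenever $j-i\ge K$. For a deceptive cost, $\bar e$ can tend to $1$ while every step beats the constant ranker by a fixed margin.

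### 4.2 Synthetic Scores

Below, $\lambda>0$ is a scale and the $\xi_k$ are independent Bernoulli variables with means $\pi_k$.

**Family A.** Fix $0<\varepsilon<1/4$ and $L\ge2$. The sequence $p_0=0$, $p_{l+1}=\varepsilon/(1-p_l)$ increases to the smaller root of $p(1-p)=\varepsilon$. Put $B=\lfloor(n+1)/(2L)\rfloor$ and divide the classes, in order, as follows:

- $B$ blocks of length $L$ with levels $B,\dots,1$, in each of which $\pi_k$ runs through $p_{L-1},\dots,p_0$;
- fewer than $2L$ classes with level $0$ and $\pi_k=0$;
- $B$ blocks of length $L$ with levels $-1,\dots,-B$, in each of which $\pi_k$ runs through $p_0,\dots,p_{L-1}$.

With $\rho_k$ the level of class $k$, set $X_k=\lambda\big(k+(n+1)\rho_k\xi_k\big)$. There are no ties, and $i<j$ are misranked exactly when $\rho_i\xi_i>\rho_j\xi_j$. Neighbors within a block have error $\varepsilon$, and all other neighbors have error $0$. For $i<j$ in different blocks,
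$$e_{ij}=\begin{cases}\pi_i&\text{if both levels are positive,}\\ \pi_j&\text{if both levels are negative,}\\ 1-(1-\pi_i)(1-\pi_j)&\text{otherwise.}\end{cases}\tag{8}$$

**Family B.** This family repeats the classical two-point construction. Fix $L\ge2$ and put
$$\theta=\frac{\pi}{L+2},\qquad\varepsilon=\frac1{4\cos^2\theta},\qquad p_l=\frac{\sin l\theta}{2\cos\theta\,\sin(l+1)\theta}\quad(0\le l\le L).$$
Then $1-p_l=\frac{\sin(l+2)\theta}{2\cos\theta\sin(l+1)\theta}$. Hence $p_l\in[0,1]$, $p_0=0$, $p_L=1$ and $(1-p_l)p_{l+1}=\varepsilon$.

For $k=qL+l$ with $0\le l<L$, set $\pi_k=p_l$ and
$$X_k=\lambda\big(k-(2L+1)(q+\xi_k)\big).$$
Since $p_0=0$ and $p_L=1$, this formula also gives the correct distribution for $l=L$. Each difference $X_k-X_{k-1}$ therefore equals $-2L\lambda$ with probability $\varepsilon$, and is at least $\lambda$ otherwise. Moreover, $|X_k/\lambda+k(1+1/L)|\le2L+1$. Thus $X_j<X_i$ whenever $j-i\ge4L+2$.

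## 5 Worst-Case Results

### 5.1 Comparison to Other Costs

**Theorem 3.** *A cost $\ell$ is deceptive in each of the following cases.*

(i) *It has finite limits with $\ell(-\infty)+3\ell(\infty)<4$.*

(ii) *It equals $(1-\tau)^2$, where $\tau$ is odd and nondecreasing, and $1-\tau(x)\sim Cx^{-\kappa}$ as $x\to\infty$ with $C>0$ and $0<\kappa<1$.*

*Proof.* We use Family B, in which the sequence $c_k$ is periodic. It suffices to make all $c_k<1$.

(i) As $\lambda\to\infty$, each $c_k$ tends to $\varepsilon\ell(-\infty)+(1-\varepsilon)\ell(\infty)$. This is less than $1$ for large $L$, because $\varepsilon\to1/4$.

(ii) Put $h=1-\tau$. Since $(2-h)^2\le4-3h$ for $h\in[0,1]$,
$$c_k\le\varepsilon\big(2-h(2L\lambda)\big)^2+h(\lambda)^2\le1+\Big[\tan^2\theta-\tfrac34h(2L\lambda)+h(\lambda)^2\Big].$$
Take $\lambda=ML$. As $L\to\infty$, the bracket times $L^{2\kappa}$ tends to $-\frac34C(2M)^{-\kappa}+C^2M^{-2\kappa}$. This is negative for large $M$. ∎

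The squared tanh cost therefore lies on the boundary in three different families.

**Corollary 1.** *Let $\tau$ be regular.*

(a) *The cost $(1-\tau)^2$ is sound if the height is at least $1$, and deceptive otherwise.*

(b) *For height $1$, the cost $(1-\tau)^\nu$ is sound if $\nu\ge2$, and deceptive if $0<\nu<2$.*

(c) *For height $1$, let $\ell(x)=\int_0^{(1-\tau(x))/2}u\,\omega(u)\,du$ with $\ell(0)=1$. Assume that $\omega\ge0$ is integrable, symmetric about $1/2$ and nondecreasing on $(0,1/2)$. Then $\ell$ is sound if $\omega$ is constant almost everywhere, and deceptive otherwise.*

The costs in (c) are proper scoring rules in their integral form [13]. They range from the squared (Brier) score towards the zero-one loss.

*Proof.* (a) For height $T<1$ we have $(1+T)^2+3(1-T)^2=4(1-T+T^2)<4$. The other case is Theorem 2.

(b) For $\nu<2$ we have $\ell(-\infty)=2^\nu<4$ and $\ell(\infty)=0$. For $\nu\ge2$, Jensen's inequality shows that a step of cost at most $1$ has squared cost at most $1$. It also turns (7) into $\mathbb E(1+\tau(x+Z))^\nu\ge\psi(x)^{\nu/2}$. Since $\psi(x)^{\nu/2}+\psi(-x)^{\nu/2}\ge2$, the proof of Theorem 2 applies with $\psi^{\nu/2}$.

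(c) A constant weight gives $(1-\tau)^2$. Otherwise, Chebyshev's integral inequality and symmetry give
$$1=\int_0^{1/2}u\,\omega(u)\,du>\frac14\int_0^{1/2}\omega(u)\,du=\frac14\,\ell(-\infty),$$
while $\ell(\infty)=0$. ∎

For $\nu<2$ a guarantee survives at a stricter threshold. Indeed, $(1-\tau)^2\le2^{2-\nu}(1-\tau)^\nu$, so Theorem 2 can be applied to the squared costs when all $\nu$-costs are at most $2^{\nu-2}$. By Family B, no larger threshold works.

For height $1$, neither coefficient $1/2$ in (6) can be lowered, even without ties. In Family A take $n=2L-1$, and reset $\pi_0=1/4$ and $\pi_n=0$. Then $e_{0n}=1/4$. As $\lambda\to\infty$, the inner costs fall below $1$, while $c_n\to0$ and $c_1\to1-p_{L-2}$. The last value approaches $1/2$ as $L\to\infty$ and then $\varepsilon\uparrow1/4$. The other coefficient is symmetric.

### 5.2 The Limit of Many Relevance Classes

In this subsection $\tau$ is regular of height $1$, the cost is $(1-\tau)^2$, and $0<c<1$. Put
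$$a=\frac{1-\sqrt{1-c}}2,\qquad\text{so that}\qquad a(1-a)=\frac c4.$$

In Family A, a class places mass up to about $a$ far above its center or far below it. The next two lemmas show that each tail is limited to about $a$, and that on average so is their sum.

Suppose that all $c_k\le c$. By adding widely spaced constant scores at both ends, we may assume that $X_k$ is defined and $c_k\le c$ for all $k\in\mathbb Z$. Choose centers $m_k$. By Theorem 1,
$$m_k-m_{k-1}\ge\delta:=\frac{1-c}{3\varphi(0)}.\tag{9}$$

**Lemma 3.** *Let $a<b<1/2$ and $L\ge1$. There are $N$ and $D$, depending only on $\tau,c,b,L$, with the following property. For every window $I=\{k_0,\dots,k_1\}$ of $L$ consecutive classes, there are thresholds*
$$m_{k_0-N}-D\le t^-<t^+\le m_{k_1+N}+D$$
*such that $u_k=\mathbb P(X_k>t^+)$ and $d_k=\mathbb P(X_k<t^-)$ are at most $b$ for $k\in I$, and*
$$u_k(1-u_{k+1})+(1-d_k)d_{k+1}-u_kd_{k+1}\le b(1-b)\qquad(k_0\le k<k_1).\tag{10}$$

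*Proof.* Choose $\varepsilon$ with $c/4<\varepsilon<b(1-b)$. Put $\gamma=b(1-b)-\varepsilon$ and $N=\lceil1/\gamma\rceil$. Choose $R$ large and $\eta>0$ small so that
$$\frac{c}{(1+\tau(R))^2}+2\eta\le\varepsilon,\qquad\frac1{1+\tau(R)}\le1-b.$$
Let $I'=\{k_0-N,\dots,k_1+N\}$, $Q=\lceil|I'|/\eta\rceil$ and $D=3RQ$.

The intervals of radius $R$ around the points $m_{k_1+N}+3Rl$, for $l=1,\dots,Q$, are disjoint. One of these points, which we call $t^+$, therefore satisfies $\sum_{k\in I'}\mathbb P(|X_k-t^+|\le R)\le\eta$. Choose $t^-$ in the same way among the points $m_{k_0-N}-3Rl$.

For $k,k+1\in I'$, the left-hand side of (10) is the probability of
$$\{X_k>t^+\ge X_{k+1}\}\cup\{X_k\ge t^->X_{k+1}\}.$$
On this event, either $X_k-X_{k+1}\ge R$, or $X_k$ is within $R$ of a threshold. By Markov's inequality for the cost, the probability is at most $\varepsilon$. This proves (10), and it also gives $u_k(1-u_{k+1})\le\varepsilon$.

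The nonnegative variable $1+\tau(X_{k_1+N}-m_{k_1+N})$ has mean $1$, so $u_{k_1+N}\le1/(1+\tau(R))\le1-b$. If $u_{k+1}\le w$ for some $w\in[b,1-b]$, then
$$u_k\le\frac{\varepsilon}{1-w}\le\frac{w(1-w)-\gamma}{1-w}\le w-\gamma.$$
Backward induction gives $u_k\le b$ on $I$. The argument for $d_k$ is symmetric. ∎

**Lemma 4.** *Let $0<b<1/2$ and $L\ge4$. If $u_1,\dots,u_L,d_1,\dots,d_L\in[0,b]$ satisfy (10) for $1\le k<L$, then*
$$\sum_{k=1}^L(u_k+d_k)\le b(L+4).$$

*Proof.* Put $v_k=d_{k+1}$, $\bar u_k=b-u_k$, $\bar v_k=b-v_k$ and $x_k=u_k+v_k-b$. Using $u_kv_k=\bar u_k\bar v_k+bx_k$, we can rewrite (10) in two ways:
$$(1-2b)x_k+u_k\bar u_{k+1}+v_k\bar v_{k-1}\le\bar u_k\bar v_k,\tag{11}$$
$$\begin{aligned}(1-b)x_k\le{}&x_k^2-\bar u_k\bar v_k-\tfrac12(u_{k+1}-u_k)^2-\tfrac12(v_{k-1}-v_k)^2\\&+\tfrac12(u_{k+1}^2-u_k^2)+\tfrac12(v_{k-1}^2-v_k^2).\end{aligned}\tag{12}$$
We claim that for $2\le k\le L-2$,
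$$x_k^2-\bar u_k\bar v_k\le\tfrac12(u_k-u_{k-1})^2+\tfrac12(v_k-v_{k+1})^2.\tag{13}$$

If $x_k\le0$, then $\bar u_k=v_k-x_k$ and $\bar v_k=u_k-x_k$ are both at least $|x_k|$, and (13) follows.

Let $x_k>0$. Then (11) gives $v_k\bar v_{k-1}<\bar u_k\bar v_k$. Since $\bar u_k<v_k$, it follows that $\bar v_{k-1}<\bar v_k$. Suppose that $u_{k-1}>\bar v_k$. Then $x_{k-1}=u_{k-1}-\bar v_{k-1}>0$ and $\bar u_{k-1}<v_k$. Using (11) at $k-1$, we obtain the contradiction
$$\bar u_k\bar v_k\le u_{k-1}\bar u_k\le\bar u_{k-1}\bar v_{k-1}\le v_k\bar v_{k-1}<\bar u_k\bar v_k.$$
Hence $u_k-u_{k-1}\ge u_k-\bar v_k=x_k$. Exchanging $u$ with $v$ and reversing the index gives $v_k-v_{k+1}\ge x_k$. This proves (13).

Now sum (12) over $1\le k<L$. By (13), the negative squares absorb all terms $x_k^2-\bar u_k\bar v_k$ except those with $k=1$ and $k=L-1$. Each of these two is at most $b^2$, and the telescoping terms total at most $b^2$. Thus $\sum_{k<L}x_k\le3b^2/(1-b)\le3b$. Adding $b(L-1)$ and $u_L+d_1\le2b$ gives the result. ∎

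**Theorem 4.** *For every regular activation of height $1$ and every $0<c<1$,*
$$\lim_{n\to\infty}F_n(c)=\frac{1-\sqrt{1-c}}2+\frac c4,\qquad\lim_{n\to\infty}\bar F_n(c)=\frac{1-\sqrt{1-c}}2+\frac c8.$$
*For $c\ge1$ we have $F_n(c)=\bar F_n(c)=1$.*

*Proof.* The claimed limits equal $1-(1-a)^2$ and $a+a(1-a)/2$.

*Upper bounds.* Fix $b\in(a,1/2)$ and $L$, and apply Lemma 3 to two windows $I$ and $J$ of length $L$. If $J$ starts more than $2N+2D/\delta$ classes after $I$ ends, then (9) gives $t_I^+<t_J^-$. By independence,
$$e_{ij}\le1-(1-u_i)(1-d_j)\qquad(i\in I,\ j\in J),\tag{14}$$
where $u_i$ refers to $I$ and $d_j$ refers to $J$. Taking $I=\{0\}$ and $J=\{n\}$ gives $\limsup F_n(c)\le1-(1-b)^2$. Let $b\downarrow a$.

For the mean error, take $L\ge4$ and $\beta=b(1+4/L)<1$. Divide the classes into $W=\lfloor(n+1)/L\rfloor$ consecutive windows and a remainder. Write the mean of $u_k$ over a window $I$ as $\beta y_I$. By Lemma 4, $y_I\in[0,1]$, and the mean of $d_k$ over $I$ is at most $\beta(1-y_I)$.

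All but $O(n)$ pairs of classes are covered by (14), with a constant that does not depend on the distributions. The mean of its right-hand side over $I\times J$ is at most
$$\beta+\beta(y_I-y_J)-\beta^2y_I(1-y_J)\le\beta+\beta(1-\beta)\,y_I(1-y_J).$$
There are $\binom W2$ pairs of windows, and
$$\sum_{I<J}y_I(1-y_J)\le\Big(\sum_Iy_I\Big)\Big(W-\sum_Iy_I\Big)\le\frac{W^2}4.$$
Therefore $\limsup\bar F_n(c)\le\beta+\beta(1-\beta)/2$. Let $L\to\infty$ and $b\downarrow a$.

*Lower bounds.* Use Family A with $\varepsilon<c/4$. For large $\lambda$, all costs are at most $c$. Let $\bar p$ be the mean of $p_0,\dots,p_{L-1}$. As $n\to\infty$, the three cases in (8) cover fractions $1/4$, $1/4$ and $1/2$ of all pairs. Thus
$$e_{0n}=1-(1-p_{L-1})^2\quad\text{for large }n,\qquad\bar e\to\bar p+\tfrac12\bar p(1-\bar p).$$
As $L\to\infty$ and then $\varepsilon\uparrow c/4$, both $p_{L-1}$ and $\bar p$ tend to $a$.

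Finally, the constant ranker settles $c\ge1$. For $c>1$, the strictly reversed scores $X_k=-\lambda k$ with small $\lambda$ do so as well. ∎

For small $c$, the worst-case mean error is about $3c/8$. It stays below the error $1/2$ of random guessing exactly when $c<4(\sqrt5-2)\approx0.944$.

## 6 Discussion and Conclusions

Transitivity of the architecture does not by itself justify training on neighboring classes, since all rankers in Theorem 3 are transitive. The cost decides the matter. For bounded nonnegative costs that vanish at $+\infty$, a confident mistake must cost at least four times as much as a tie. The squared tanh cost has exactly this ratio, and Theorem 2 shows that it is sound.

The results suggest a simple check: evaluate each neighboring cost separately. If none exceeds $1$, their mean bounds the mean error over all pairs of classes. Checking only the mean is not enough, because a single bad step can put the upper half of the classes below the lower half.

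The bounds concern the distribution on which the costs are measured, so claims about new data require held-out estimates. If pairs are formed within queries, the bounds apply to each query separately. We do not claim that an optimizer will find small costs. For the squared cost, activations that are neither regular nor covered by Theorem 3, such as $x/(1+|x|)$, remain undecided.
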